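# A Short Proof of Consistency for Spline Estimators in Window Censored Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary, irreducible semi-Markov process with finitely many states is observed through $n$ independent windows of length $T$. Its sojourn hazards are positive, continuous, and constant after $T$. Alvarez (2005) fits the log-hazards by linear splines on a regular grid of size $m$, under constraints that relax as $m$ grows. He obtains strong Hellinger consistency when $m\to\infty$ and $m=O(n^{1-\varepsilon})$. We give a short proof of this theorem. The log-likelihood of a window is the inner product of a parameter vector of norm $O(\sqrt m\,\ln m)$ with a statistic whose norm has moments bounded uniformly in $m$. The Cauchy–Schwarz inequality then controls the whole sieve at once, and gives convergence in Kullback–Leibler divergence as well.

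**Keywords:** Semi-Markov process; window censoring; method of sieves; penalized likelihood; linear splines; Kullback–Leibler divergence.

**Running headline:** A Short Consistency Proof for SMPs

## 1 Introduction

Let $\{W(t),\,t\ge0\}$ record the state of a system, for example a machine that passes through several stages of wear and repair. The process is semi-Markov when the successive states form a Markov chain and the law of each sojourn is determined by the states at its two ends. If the system has long been in operation and is watched only during $[0,T]$, both the first and the last sojourn are incomplete. The problem is to estimate the model from independent records of this kind.

Likelihood methods for censored semi-Markov data go back at least to Lagakos, Sommer and Zelen (1978). Ouhbi and Limnios (1999) studied piecewise constant hazard estimators under right censoring.

The closest work to ours is Alvarez (2005), whose main theorem we reprove. He covers a spline sieve by small sets and counts them. Within each set he bounds the variation of the hazards, survival functions, mean sojourns and mean recurrence times. He then applies a theorem of Geman and Hwang (1982), which requires an exponential bound for likelihood ratios. We know of no later proof for this model.

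Our proof needs no cover, no quantitative comparison of neighbouring likelihoods, no exponential inequality and no general theorem on sieves. The quantities that enter the likelihood nonlinearly are listed as additional coordinates of the parameter. The log-likelihood is linear in this longer vector, so only the size of its coordinates matters. The argument includes all the tuning constants admitted by Alvarez.

Sections 2 to 4 describe the process, the likelihood and the splines. Section 5 discusses related methods and states the theorem, and Section 6 proves it. Two elementary lemmas are verified in the Appendix.

## 2 Stationary semi-Markov processes

### 2.1 Construction

Fix $T>0$ and states $1,\dots,k$, with $k\ge2$. The permitted transitions $(i,j)$, $i\ne j$, form a strongly connected directed graph $G$. Let $\Theta$ be the set of irreducible stochastic matrices that vanish off $G$. Let $\mathcal H$ be the set of positive continuous functions on $[0,\infty)$ that are constant on $[T,\infty)$. The parameter is
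$$\eta=(\theta,(h_{ij}))\in\mathcal A:=\Theta\times\mathcal H^G .$$

On entering $i$, the process selects its next state $j$ with probability $\theta_{ij}$. It then waits for a time with survival function $\bar F_{ij}(x)=\exp(-\int_0^xh_{ij})$. When the destination is not observed, the sojourn has survival function, hazard and mean
$$
\bar F_i=\sum_j\theta_{ij}\bar F_{ij},\qquad
h_i=-(\ln\bar F_i)'=\sum_j\frac{\theta_{ij}\bar F_{ij}}{\bar F_i}\,h_{ij},\qquad
\mu_i=\int_0^\infty\bar F_i. \tag{1}
$$
In particular, $h_i(x)$ is a weighted average of the $h_{ij}(x)$.

### 2.2 The stationary start

Let $\pi$ be the invariant probability vector of $\theta$, and put
$$
c_i=\frac{\pi_i}{\sum_j\pi_j\mu_j},\qquad q_i=c_i\int_T^\infty\bar F_i .
$$
The stationary process starts in $i$ and makes its first jump, to $j$, at a time in $dx$ with probability $c_i\theta_{ij}\bar F_{ij}(x)\,dx$ (Pyke, 1961; Pyke and Schaufele, 1966). Thus $q_i$ is the probability of staying in $i$ throughout $[0,T]$. This classical initial law specifies the model, and we make no other use of stationarity.

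## 3 Penalized likelihood for a sample of windows

Suppose that a window $w$ contains $\tau$ jumps. Denote its states by $J_0,\dots,J_\tau$ and the observed times in them by $X_0,\dots,X_\tau$, so that $\sum_l X_l=T$. Its likelihood is $L_\eta(w)=q_{J_0}$ when $\tau=0$, and otherwise
$$
L_\eta(w)=c_{J_0}\,
\prod_{l=0}^{\tau-1}\Big[\theta_{J_lJ_{l+1}}\bar F_{J_lJ_{l+1}}(X_l)\Big]\,
\prod_{l=1}^{\tau-1}\Big[h_{J_lJ_{l+1}}(X_l)\Big]\,
\bar F_{J_\tau}(X_\tau). \tag{2}
$$
In both cases there are $3\tau+1$ factors. (Equation (3) of Alvarez omits the tail integral in $q_i$. It is dictated by the initial law and is needed for $L_\eta$ to integrate to one.)

The dominating measure $\nu$ is, on $\{\tau=r\}$, counting measure on paths of length $r$ in $G$ times Lebesgue measure for $(X_0,\dots,X_{r-1})$. Hence $\nu(\tau=r)\le k^{r+1}T^r/r!$.

Let $\eta_0\in\mathcal A$ be the true parameter, with law $P_0$ and expectation $E_0$. The factors of $L_{\eta_0}$ are bounded by a constant $C_0$, so $P_0(\tau=r)\le C_0^{3r+1}k^{r+1}T^r/r!$. Therefore
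$$E_0\tau^p<\infty\quad\text{for every }p\ge1. \tag{3}$$
Transitions with $\theta_{0,ij}=0$ almost surely do not occur, and the other factors are bounded away from zero on $[0,T]$. So $\ln L_{\eta_0}$ is $P_0$-integrable.

For i.i.d. windows $w_1,w_2,\dots$ and a penalty constant $\lambda_n\ge0$, the criterion to be maximized is
$$
\frac1n\sum_{t=1}^n\ln L_\eta(w_t)-\lambda_nR(\eta), \tag{4}
$$
where
$$
R(\eta)=\sum_{(i,j)\in G}R(h_{ij}),\qquad R(h)=\int_0^T\Big(\frac{d\ln h(u)}{d\ln u}\Big)^2du .
$$

## 4 Linear splines for the log-hazards

For $m\ge3$, place knots at $x_a=aT/m$, $1\le a\le m-1$. By a spline we mean a continuous function that is affine in $\ln x$ between consecutive knots, and constant on $[0,x_1]$ and on $[x_{m-1},\infty)$.

Let $B_a$ be the spline equal to $1$ at $x_a$ and to $0$ at the other knots. The $B_a$ are nonnegative and sum to one, so the vector $B(x)=(B_a(x))_a$ has Euclidean norm at most one. If $\ln h$ is a spline, then
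$$\ln h(x)=\langle b,B(x)\rangle,\qquad b=(\ln h(x_a))_a\in\mathbb R^{m-1}.$$

Fix $\alpha,\beta>0$ and bounds $s(m)\in[0,\infty]$. The sieve is $\mathcal A_m=\Theta_m\times\mathcal H_m^G$, where
$$
\mathcal H_m=\{h:\ \ln h\text{ is a spline},\ \ \|\ln h\|_\infty\le\alpha\ln m,\ \ R(h)\le s(m)\}
$$
and the $\Theta_m\subset\Theta$ are any closed sets such that:

1. every $\theta\in\Theta_m$ has $\theta_{ij}\ge m^{-\beta}$ for all $(i,j)\in G$;
2. every $\theta\in\Theta$ that is positive on $G$ belongs to $\Theta_m$ for all large $m$.

Alvarez's sets $\Theta_m$ also keep the $\pi_i$ and the free entries of $\theta$ at distance at least $m^{-\beta}$ from $0$ and $1$. They further require the derivative at $1$ of the characteristic polynomial to have modulus at least $1/m$. These sets have property 2, because an irreducible $\theta$ has $0<\pi_i<1$ and has $1$ as a simple eigenvalue.

## 5 Consistency

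General results on nonparametric and sieve maximum likelihood rest on covering or bracketing numbers. Examples are Geman and Hwang (1982), van de Geer (1993), Wong and Shen (1995) and Kaji (2026). The most elementary form of that method applies Markov's inequality to square roots of likelihood ratios and sums over a finite net. Here it would still require constructing the net and bounding the change in (2) between a parameter and its nearest net point.

We borrow instead from work on exponential families, the setting of Stone (1990) and Barron and Sheu (1991). Dudík, Phillips and Schapire (2007) bound Kullback–Leibler loss through the deviation of empirical feature means. The use of Cauchy–Schwarz over a Hilbert ball is standard for kernel methods (e.g., Bartlett and Mendelson, 2002). It is also familiar that counting process log-likelihoods are linear in the pair formed by a hazard and its logarithm (Andersen et al., 1993). What we add is a linear representation of the stationary window log-likelihood whose norms are small enough to allow $m=O(n^{1-\varepsilon})$.

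Define the Kullback–Leibler divergence and the Hellinger distance by
$$
D(\eta)=E_0\ln\frac{L_{\eta_0}}{L_\eta},\qquad
d_H^2(\eta,\eta_0)=\int\big(\sqrt{L_\eta}-\sqrt{L_{\eta_0}}\big)^2d\nu .
$$
The inequality $-\ln x\ge2(1-\sqrt x)$ gives $d_H^2(\eta,\eta_0)\le D(\eta)$.

**Theorem 5.1.** *Let $\eta_0\in\mathcal A$, $0<\alpha\le\frac12$, $\beta>0$, $s(m)\to\infty$ and $0\le\lambda_n\to0$. Suppose that $m_n\to\infty$ and $m_n=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Then (4) attains its maximum on $\mathcal A_{m_n}$ for all large $n$. With probability one, every sequence of maximizers $\hat\eta_n$ satisfies*
$$d_H^2(\hat\eta_n,\eta_0)\le D(\hat\eta_n)\longrightarrow0 .$$

**Remark 5.2.** Alvarez's theorem is the Hellinger conclusion in the case
$$\lambda_n=0,\qquad s(m)=C(\alpha\ln m)^2,\qquad 0<\alpha<\tfrac12,\qquad \max(0,3\alpha-1)<\beta<1-2\alpha .$$
He treats the roughness bound as redundant, and the sieve without it is our case $s(m)=\infty$.

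His Section 6 displays $O(n^{1-\varepsilon})$ as a bound on the Hellinger distance itself. For $\varepsilon\le1$ this is automatic, since $d_H\le\sqrt2$. In his appendix that order is the permitted growth of $m$, and the conclusion is almost sure convergence, as above.

## 6 Proof of consistency

Below, $C$ denotes constants that depend only on $k,T,\alpha,\beta$. The main step is the following.

**Lemma 6.1.** *Let $0<\alpha\le\frac12$. For each $m\ge3$ there are a separable Hilbert space, a statistic $Z_m(w)$ with values in it, and vectors $\phi_\eta$ such that, for all $\eta\in\mathcal A_m$,*
$$
\ln L_\eta(w)=\langle\phi_\eta,Z_m(w)\rangle,\qquad
\|Z_m(w)\|\le C(\tau+1),\qquad
\|\phi_\eta\|\le C\sqrt m\,\ln m .
$$

*Proof.* Let $b_{ij}$ be the coefficient vector of $\ln h_{ij}$, and set
$$
\phi_\eta=\big(\ln c_i,\ \ln q_i,\ \ln\theta_{ij},\ b_{ij},\ h_{ij},\ h_i\big)_{1\le i\le k,\ (i,j)\in G}.
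$$
This vector lies in an orthogonal sum of copies of $\mathbb R$, $\mathbb R^{m-1}$ and $L^2[0,T]$. The number of summands does not depend on $m$.

The logarithm of each factor of $L_\eta(w)$ is the inner product of one component of $\phi_\eta$ with a vector that does not involve $\eta$. For $c_i$, $q_i$ and $\theta_{ij}$ this vector is the number $1$. For the remaining factors, with $0\le x\le T$,
$$
\ln h_{ij}(x)=\langle b_{ij},B(x)\rangle,\qquad
\ln\bar F_{ij}(x)=\langle h_{ij},-1_{[0,x]}\rangle,\qquad
\ln\bar F_i(x)=\langle h_i,-1_{[0,x]}\rangle .
$$
Let $Z_m(w)$ be the sum of these $3\tau+1$ vectors, each placed in the corresponding summand. Each has norm at most $\max(1,\sqrt T)$. This proves the first two assertions.

We now bound the components of $\phi_\eta$. All the $h_{ij}$ take values in $[m^{-\alpha},m^\alpha]$, and by (1) so do the $h_i$. Thus
$$
|\ln\theta_{ij}|\le\beta\ln m,\qquad
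\|b_{ij}\|\le\alpha\sqrt m\,\ln m,\qquad
\|h_{ij}\|,\ \|h_i\|\le\sqrt T\,m^\alpha .
$$
Integrating $\exp(-m^\alpha x)\le\bar F_i(x)\le\exp(-m^{-\alpha}x)$ gives
$$
m^{-\alpha}\le\mu_i\le m^\alpha,\qquad
m^{-\alpha}e^{-Tm^\alpha}\le\int_T^\infty\bar F_i\le m^\alpha .
$$
Some state has $\pi$-mass at least $1/k$, and every state can be reached from it in fewer than $k$ steps. Since $\pi_j\ge\pi_i\theta_{ij}\ge m^{-\beta}\pi_i$ along each edge of $G$, all the $\pi_i$ lie in $[k^{-1}m^{-k\beta},1]$. It follows that
$$|\ln c_i|\le C\ln m,\qquad|\ln q_i|\le C\ln m+Tm^\alpha .$$
As $\alpha\le\frac12$, every component has norm at most $C\sqrt m\,\ln m$. ∎

We also use a moment bound that does not involve the dimension, and the fact that the sieve approaches $\eta_0$. Both are proved in the Appendix.

**Lemma 6.2.** *If $V_1,\dots,V_n$ are i.i.d. centred vectors in a separable Hilbert space and $p\ge1$ is an integer, then*
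$$E\Big\|\frac1n\sum_{t=1}^nV_t\Big\|^{2p}\le p^{2p}\,n^{-p}\,E\|V_1\|^{2p}.$$

**Lemma 6.3.** *Let $s(m)\to\infty$.*

*(a) For all large $m$, the criterion (4) attains its maximum on $\mathcal A_m$, whatever the sample.*

*(b) For each $\delta>0$ there is $M<\infty$ such that, for all large $m$, some $\eta_m\in\mathcal A_m$ has $D(\eta_m)\le\delta$ and $R(\eta_m)\le M$.*

*Proof of Theorem 5.1.* Existence is Lemma 6.3(a). Write $m=m_n$ and $V_t=Z_m(w_t)-E_0Z_m$. By Lemma 6.1 and Cauchy–Schwarz,
$$
\sup_{\eta\in\mathcal A_m}\Big|\frac1n\sum_{t=1}^n\ln L_\eta(w_t)-E_0\ln L_\eta\Big|
\ \le\ \Delta_n:=C\sqrt m\,\ln m\,\Big\|\frac1n\sum_{t=1}^nV_t\Big\| . \tag{5}
$$
Fix an integer $p>1/\varepsilon$. By Lemma 6.1 and (3), $E_0\|V_1\|^{2p}$ is bounded uniformly in $m$. Lemma 6.2 therefore gives
$$
E_0\Delta_n^{2p}=O\big((m\ln^2m/n)^p\big)=O\big(n^{-p\varepsilon}\ln^{2p}n\big).
$$
This is summable. Hence $\sum_n\Delta_n^{2p}<\infty$, and so $\Delta_n\to0$, almost surely.

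Given $\delta>0$, take $\eta_m$ and $M$ from Lemma 6.3(b). The criterion (4) is at least as large at $\hat\eta_n$ as at $\eta_m$. Applying (5) at both points and using $R\ge0$, we obtain
$$
D(\hat\eta_n)\le D(\eta_m)+\lambda_nR(\eta_m)+2\Delta_n\le\delta+\lambda_nM+2\Delta_n
$$
for all large $n$ and every maximizer. On the event $\{\Delta_n\to0\}$, let $n\to\infty$ and then $\delta\to0$. ∎

## Appendix

## A The moment bound

*Proof of Lemma 6.2.* The lemma is a case of the Marcinkiewicz–Zygmund inequality, and we prove it by the expansion used for Cantelli's strong law. We may assume $E\|V_1\|^{2p}<\infty$. Write
$$
\Big\|\sum_tV_t\Big\|^{2p}=\sum_{t_1,\dots,t_{2p}}\langle V_{t_1},V_{t_2}\rangle\cdots\langle V_{t_{2p-1}},V_{t_{2p}}\rangle .
$$
A term in which some index occurs exactly once has mean zero. Each remaining term involves at most $p$ distinct indices, so there are at most $n^pp^{2p}$ such terms. By Cauchy–Schwarz and Hölder, each has mean at most $E\|V_1\|^{2p}$. Divide by $n^{2p}$. ∎

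## B Existence and approximation

*Proof of Lemma 6.3.* Give $\mathcal A$ the topology in which $\theta$ converges entrywise and each $\ln h_{ij}$ converges uniformly on $[0,\infty)$.

We first check that every factor of the likelihood is continuous in $\eta$, uniformly for $x\in[0,T]$. Take a convergent sequence in $\mathcal A$. Any limit point of $\pi$ is invariant for the limiting matrix, so $\pi$ converges by uniqueness. The hazards converge uniformly and have a common positive lower bound. Hence $\bar F_{ij}$ and $\bar F_i$ converge uniformly on compact sets, and $\mu_i$, $c_i$ and $q_i$ converge by dominated convergence.

(a) In the coordinates $(\theta,(b_{ij}))$, the function $R$ is a quadratic form and $\mathcal A_m$ is compact. It is nonempty for large $m$, by property 2 and because $h\equiv1$ belongs to $\mathcal H_m$. The factors of the likelihood are positive on $\mathcal A_m$, so (4) is continuous there and attains its maximum.

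(b) The factors that occur under $P_0$ are bounded away from zero at $\eta_0$. Thus, as $\eta\to\eta_0$,
$$|\ln L_\eta-\ln L_{\eta_0}|\le(3\tau+1)\,o(1)\qquad P_0\text{-a.s.},$$
with a nonrandom $o(1)$. By (3), $D(\eta)\to0$. Choose $\gamma>0$ so that $D(\eta)\le\delta$ whenever all the $\theta_{ij}$ and $\ln h_{ij}$ are uniformly within $2\gamma$ of their true values.

Choose $\theta\in\Theta$ positive on $G$ and within $\gamma$ of $\theta_0$, by mixing $\theta_0$ with any element of $\Theta$ that is positive on $G$. For each transition choose a Lipschitz function $g_{ij}$, constant on $[T,\infty)$, within $\gamma$ of $\ln h_{0,ij}$. Let $\Lambda$ be a common Lipschitz constant, and define $\eta_m=(\theta,(h_{ij}))$ by interpolation:
$$\ln h_{ij}=\sum_ag_{ij}(x_a)B_a .$$
For $x\le T$, we have $B_a(x)=0$ unless $|x-x_a|\le T/m$. Also $\ln x_{a+1}-\ln x_a\ge(x_{a+1}-x_a)/T$, so the slopes of $\ln h_{ij}$ against $\ln x$ are at most $\Lambda T$ in absolute value. Consequently
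$$
\|\ln h_{ij}\|_\infty\le\|g_{ij}\|_\infty,\qquad
\|\ln h_{ij}-g_{ij}\|_\infty\le\Lambda T/m,\qquad
R(h_{ij})\le\Lambda^2T^3 .
$$
For large $m$, therefore, $\eta_m\in\mathcal A_m$, $D(\eta_m)\le\delta$ and $R(\eta_m)\le M:=k^2\Lambda^2T^3$. ∎
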